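\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Center}{Center}

\begin{document}
\title{A Near-Optimal Quantum Interior Point Method for LPs and SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

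\begin{abstract}
We give a quantum algorithm that approximates a point on the central path of an SDP within a factor $1\pm\xi$ in the positive semidefinite order. For well-conditioned constraints its running time is $(n^{2}\mu+n^{\omega})\kappa/\xi$ up to a subpolynomial factor, and $n\mu\kappa/\xi$ for LPs. Here $\mu$ is the block encoding factor of the constraints, at most $n$ for SDPs and $\sqrt n$ for LPs, and $\kappa$ is the condition number of the target point, measured together with the size of the data. The primal output is exactly feasible. The interior point method of Kerenidis and Prakash takes time $\Ot(n^{2.5}\mu\kappa^{3}/\xi^{2})$ and is only approximately feasible. For dense well-conditioned SDPs our running time is $n^{3+o(1)}$, while that method and its successors need at least $n^{3.5}$. We also show that $\Omega(\min\{n^{2}\mu\kappa/\xi,n^{4}\})$ queries to the input are necessary. Thus, in the sublinear regime, our query complexity is nearly optimal in $n,\mu,\kappa$ and $\xi$ simultaneously.
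\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) are a basic tool in convex optimization, and they are a natural place to look for polynomial quantum speedups. An instance consists of a vector $c\in\R^m$ and matrices $A^{(1)},\dots,A^{(m)},B$ in the space $\Sn$ of real symmetric $n\times n$ matrices. We write $\A Y=(\Tr(A^{(i)}Y))_{i\in[m]}$ and $\A^Tx=\sum_i x_iA^{(i)}$, and we assume that the $A^{(i)}$ are linearly independent. The primal and dual programs are
\[
\min\{c^Tx \mid S=\A^Tx-B\succeq0\},\qquad \max\{\Tr(BY)\mid \A Y=c,\ Y\succeq0\}.
\]
Let $L$ be the span of the $A^{(i)}$, and let $C\in\Sn$ be a given matrix with $\A C=c$, for example a dual starting point. The linear constraints then read $S\in L-B$ and $Y\in L^\perp+C$. If both programs are strictly feasible, then for each $\nu>0$ there is a unique feasible pair with $S_\nu Y_\nu=\nu I$. These pairs form the central path, and the duality gap of $(S_\nu,Y_\nu)$ is $n\nu$. Linear programs (LPs) correspond to diagonal matrices.

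Classical interior point methods \cite{NN} follow the central path using $\Ot(\sqrt n)$ Newton steps. Their fastest implementations are in \cite{JKLPS,HJSTZc,SZ}. For dense SDPs with $m=\Theta(n^2)$, the input has size $\Theta(n^4)$ and the best classical high-accuracy bound is $n^{4.5+o(1)}$ \cite{HJSTZc,SZ}.

The first quantum SDP solvers \cite{BS,AG} are based on multiplicative weights. They depend on the dimensions only through square roots, but they have a large polynomial dependence on a width parameter that often grows with $n$. Kerenidis and Prakash \cite{KP} introduced the quantum interior point method, which solves each Newton system with a quantum algorithm and reads out the solution by tomography. Their main theorem gives a pair with duality gap $\epsilon$, satisfying the linear constraints up to relative Frobenius error $\xi$, in time
\begin{equation}\label{eq:kp}
\Ot\big(n^{2.5}\mu\kappa^3\xi^{-2}\log(1/\epsilon)\big),
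\end{equation}
together with $\Ot(n^{\omega+1/2})$ classical operations. Here $\kappa$ bounds the condition numbers of all iterates and Newton matrices, and $\mu=O(n)$.

Augustino, Nannicini, Terlaky and Zuluaga \cite{ANTZ} repaired the treatment of symmetrization and inexact steps in \cite{KP}. They obtain feasible solutions using $\Ot(n^{3.5}\kappa^2/\epsilon)$ memory accesses and $\Ot(n^{4.5})$ classical operations. Iterative refinement \cite{MAST} makes the dependence on $\epsilon$ logarithmic and keeps both exponents of $n$. The result closest to ours is that of Huang, Jiang, Song, Tao and Zhang \cite{HJSTZq}, who obtain a feasible solution in time $(mn^{1.5}+n^3)\,\mathrm{poly}(\kappa,\log(mn/\epsilon))$. All these methods perform tomography in each of $\Ot(\sqrt n)$ iterations. The quantum ADMM of Nie, An and Wen \cite{NAW} avoids Newton steps. Its cost is cubic in the inverse accuracy, its output is approximately feasible, and it reads the whole input in every iteration.

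We use the input model of \cite{KP}. The $m\times n^2$ matrix $\A$ is stored in a data structure in quantum random access memory (QRAM), which provides a block encoding of $\A/\mu$. We scale so that $\norm{\A}\le1$, and then one can take $1\le\mu\le\sqrt m\le n$. We write $\kappa_A$ for a known upper bound on $1/\sigma_{\min}(\A)$. When $\norm\A=1$ the latter is the condition number of $\A$. It is at most that of the Newton matrices in \cite{KP}, since they contain $(0\ \ \A)$ as a block row.

\subsection{Our techniques and results}

We remove the factor $\sqrt n$ that comes from the number of iterations, make the dependence on $\kappa$ and $1/\xi$ linear, and obtain exact primal feasibility. Suppose that we are given $\nu>0$ and numbers $\sigma,\tau$ with
\begin{equation}\label{eq:kappa}
\max\{\norm{S_\nu},\norm B_F/\sqrt n\}\le\sigma,\qquad
\max\{\norm{Y_\nu},\norm C_F/\sqrt n\}\le\tau,\qquad\text{and set }\kappa=\sigma\tau/\nu .
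\end{equation}
If the bounds are tight and the data are no larger than the solution, then $\kappa$ is the condition number of $Y_\nu$. Nothing is assumed about the rest of the path. Write $X\approx_\xi X'$ for $(1-\xi)X'\preceq X\preceq(1+\xi)X'$. Our main result, Theorem \ref{thm:main}, computes classical $x$ and $Y$ with
\[
\A^Tx-B\approx_\xi S_\nu,\qquad Y\approx_\xi Y_\nu\qquad\text{in time}\qquad
\Ot\Big((n^2\mu\kappa_A+n^\omega)\,\frac\kappa\xi\Big)\cdot(n\kappa/\xi)^{o(1)} .
\]
Already for $\xi=1/2$, the vector $x$ is strictly feasible and within $2n\nu$ of optimal. For $m=\Theta(n^2)$ the dependence on the dimension is $n^{3+o(1)}$, compared with $n^{3.5}$ in \cite{KP,HJSTZq}. For every $m$ it is smaller than that of \cite{HJSTZq} by a factor of at least $n^{1/4-o(1)}$. Theorem \ref{thm:lower} gives a lower bound of $\Omega(\min\{n^2\mu\kappa/\xi,n^4\})$ queries on instances with $\kappa_A=O(1)$.

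Note that $\kappa$ grows like $1/\nu$. The speedup over classical solvers is therefore for moderate accuracy, and the lower bound shows that this cannot be avoided in sublinear time.

The proof has two parts. In the first, we replace Newton steps by a fixed point equation for the central point, and solve it with quantum matrix-vector products. A product with relative error $\eta$ costs $\Ot(n^2\mu\kappa_A/\eta)$, so we cannot afford many accurate ones. We use an iteration that pulls $z_t$ towards $z_{t-1},z_{t-2},z_{t-4},\dots$ with weights $1,\frac12,\frac14,\dots$. It takes short steps and does not accumulate errors. As a result the whole run costs, up to logarithms, as much as one product at the final precision. This already gives the approximate guarantee of \cite{KP} at a lower cost (Theorem \ref{thm:approx}).

The second and main part concerns exact feasibility. This requires a small error in the spectral norm, and deducing it from a Frobenius bound would bring back the factor $\sqrt n$. Tomography errors are random, and their spectral norm is smaller than their Frobenius norm by this factor. However, the central point depends nonlinearly on the data, and the second order effect of the noise may concentrate in a few eigenvalues. We therefore replace the map $S\mapsto S^{-1}$ by a polynomial built from three independent approximations to the central point. Each error term is then linear in an independent source of noise. The approximations are computed recursively, and a stability estimate for the barrier shows that depth $O(\sqrt{\log(n\kappa/\xi)})$ suffices.

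Several ingredients come from earlier work. Our tomography routine is a variant of that of Chen, Gily\'en and de Wolf \cite{CGW}, which builds on \cite{KP,ACGN}. The fixed point equation is the Peaceman--Rachford splitting \cite{LM} with a standard smoothing function \cite{CT}, and splitting methods are applied to the barrier in \cite{LMYZ}. Anchoring to earlier points goes back to Halpern \cite{Hal}; see \cite{Dia,CSGD} for inexact and variance reduced versions. We maintain products with the binary counter of \cite{DNPR}. Removing the bias of a polynomial with independent samples is classical \cite{Halmos}, and our inner loop is modeled on Bregman proximal steps \cite{BBT}.

Section \ref{sec:prelim} contains preliminaries and Section \ref{sec:tom} the tomography routine. The fixed point iteration is analyzed in Section \ref{sec:fix} and applied to SDPs in Section \ref{sec:approx}. Section \ref{sec:main} proves the main theorem and treats LPs. Section \ref{sec:lower} proves the lower bound.

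\section{Preliminaries}\label{sec:prelim}

The notation $\norm\cdot$ means the Euclidean norm of a vector and the spectral norm of a matrix. We view $\Sn$ as a Euclidean space with $\ip XY=\Tr(XY)$ and norm $\norm X_F$. Operator norms of linear maps on $\Sn$ refer to this structure. We write $\sym X=(X+X^T)/2$. The orthogonal projections onto $L$ and $L^\perp$ are $P$ and $P^\perp$.

The notation $\Ot$ hides polylogarithmic factors in all parameters, including the inverse failure probability. As is usual for these algorithms, we count arithmetic operations and ignore rounding. An eigendecomposition is charged $\Ot(n^\omega)$, where $\omega<2.38$ is a constant larger than the matrix multiplication exponent \cite{BGKS}. For $\mu=\Theta(n)$, cubic time linear algebra gives the same bounds.

\subsection{Linear algebra}

\begin{fact}\label{f:spec}
Let $X,X'\in\Sn$ have eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,v_j)$. The matrix $\pi_{ij}=\ip{u_i}{v_j}^2$ is doubly stochastic, and for real functions $f,g$,
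\[
\Tr(XX')=\sum_{i,j}\pi_{ij}\lambda_i\lambda'_j,\qquad
\norm{f(X)-g(X')}_F^2=\sum_{i,j}\pi_{ij}\big(f(\lambda_i)-g(\lambda'_j)\big)^2 .
\]
In particular, a scalar Lipschitz bound for $f$ also holds on $\Sn$ in the Frobenius norm.
\end{fact}

For $X,X'\succ0$ let $\delta(X,X')=\norm{\ln(X^{-1/2}X'X^{-1/2})}_F$.

\begin{fact}[{\cite[Chapter 6]{Bhatia}}]\label{f:riem}
The function $\delta$ is the geodesic distance for the metric $\norm{X^{-1/2}\,dX\,X^{-1/2}}_F$. It is invariant under inversion and congruence, and $\norm{\ln X-\ln X'}_F\le\delta(X,X')$.
\end{fact}

\begin{lemma}\label{l:riem}
If $\frac12I\preceq X,X'\preceq2I$ and $V\succ0$, then
\[
\delta(X,X')\le2\norm{X-X'}_F,\qquad \delta(V^{1/2}XV^{1/2},X)\le2\norm{\ln V}_F .
\]
For any $X,X'\succ0$ with $\delta(X,X')\le1$ we have $\norm{X-X'}_F\le2\norm X\,\delta(X,X')$.
\end{lemma}
\begin{proof}
The first bound follows by measuring the segment from $X$ to $X'$. For the second, the path $V^{t/2}XV^{t/2}$ has constant speed $\norm{\sym(X^{-1/2}(\ln V)X^{1/2})}_F\le2\norm{\ln V}_F$. The third holds because $|\lambda-1|\le2|\ln\lambda|$ when $|\ln\lambda|\le1$.
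\end{proof}

\subsection{Quantum procedures}

A vector $v\in\R^N$ can be stored in QRAM in time $\Ot(N)$, after which the state $\sum_iv_i\ket i/\norm v$ can be prepared in time $\Ot(1)$ \cite{KP17}. A block encoding of $M$ is a unitary with top left block $M$. Our only access to $\A$ is through a block encoding of $\A/\mu$, its inverse and their controlled versions, each taking time $\Ot(1)$. The data $B,C,c$ are read classically.

We say that a real matrix $M$ with $\norm M\le1$ has \emph{cost} $T_M$ if $M/2$ can be block encoded to error $\varepsilon$ in time $T_M\,\mathrm{polylog}(1/\varepsilon)$.

\begin{theorem}[\cite{GSLW}]\label{t:qsvt}
Sums and block matrices of $O(1)$ block encoded matrices can be block encoded with a constant loss in normalization. Given a block encoding of $M/\beta$, where $\norm M\le1\le\beta$, one can block encode to error $\varepsilon$:
\begin{enumerate}
\item the matrix $M/2$, with $O(\beta\log(\beta/\varepsilon))$ uses;
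\item the reflection about the column space of $M$, with $O((\beta/s)\log(1/\varepsilon))$ uses, if the nonzero singular values of $M$ are at least $s$.
\end{enumerate}
\end{theorem}

The rotation angles in these circuits do not depend on the input, and we regard them as precomputed. By part 2, the reflection $2P-I$ has cost $\Ot(\mu\kappa_A)$. If $M$ has cost $T_M$, then the reflection about its graph $\{(w,Mw)\}$ has cost $\Ot(T_M)$, because the singular values of $\binom IM$ lie in $[1,\sqrt2]$.

\section{Tomography with flat errors}\label{sec:tom}

We need errors that remain small in the spectral norm after any fixed linear map is applied.

\begin{definition}
A random vector $E$ is $(\beta,p)$-\emph{flat} if $\Pr[\norm{\T E}>\beta\norm\T]\le p$ for every linear map $\T$ with values in $\Sn$. Here $\norm{\T E}$ is the spectral norm, while $\norm\T=\max_{\norm v=1}\norm{\T v}_F$.
\end{definition}

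A vector of norm at most $\beta$ is $(\beta,0)$-flat. By the triangle inequality and the union bound, both parameters add under sums, without any independence assumption.

Let $M$ have $O(n^2)$ rows and columns and $\norm M\le1$. Pad it with zeros to order $N=\Theta(n^2)$, where $N\ge n^2$ is a power of two. The extra coordinates are projected out at the end, which preserves both guarantees below. By scaling we may assume that $\norm v=1$.

\begin{algorithm}[H]
\caption{Approximate product $\Mult(M,v,\eta)$.}\label{alg:mult}
Let $w=0$, $\ell=\Theta(\log(N/(\eta p)))$ and $K=\Theta(N\ell^2)$. For $\rho=1,\frac12,\frac14,\dots$, ending with the first value $\rho\le\eta$:
\begin{enumerate}
\item Let $W$ be the normalized Hadamard matrix times a fresh random diagonal sign matrix. Store $w$ and the signs in QRAM. Put $y=W(Mv-w)/(2\rho)$.
\item Repeat $K$ times. Controlled on a qubit in state $\ket+$, prepare either $\ket0\sum_iy_i\ket i+\ket\perp$ or $\ket0\sum_iN^{-1/2}\ket i$. Here $\ket0$ is a flag register, which is nonzero in $\ket\perp$. Apply a Hadamard gate to the control and measure. If the flag is $0$, the control is $b$ and the index is $i$, record $X=(-1)^b\sqrt N e_i$. Otherwise record $X=0$.
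\item Let $\overline X$ be the average of the records, and set $w\leftarrow w+2\rho W^T\overline X$.
\end{enumerate}
Output $w$.
\end{algorithm}

\begin{theorem}\label{thm:mult}
For $0<\eta\le1$, Algorithm \ref{alg:mult} takes time $\Ot(n^2T_M/\eta)$. Its error $w-Mv$ has norm at most $\eta\norm v$ with probability $1-p$, and it is $(\eta\norm v/\sqrt n,\,p)$-flat.
\end{theorem}
\begin{proof}
We maintain $\norm{Mv-w}\le\rho$ at the start of each round. Apply Theorem \ref{t:qsvt} to the one-column matrix $(Mv-w)/\rho$. It prepares the state in step 2 in time $\Ot(T_M/\rho)$, which gives the running time. We may analyze exact circuits, since logarithmic overhead reduces the total variation distance of the whole run from the exact one to $p/2$.

The outcome $(b,i)$ with flag $0$ has probability $(y_i+(-1)^bN^{-1/2})^2/4$. Hence $\E X=y$, and $\E XX^T$ is diagonal with entries $(1+Ny_i^2)/2$. By Hoeffding's inequality over the signs, $Ny_i^2\le\ell$ for all $i$, except with probability $2Ne^{-\ell}$. Fix such signs, so that $\E XX^T\preceq\ell I$. By Bernstein's inequality, except with probability $2Ne^{-\ell}$, each coordinate of $\overline X-y$ has absolute value
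\[
O\big(\sqrt{\ell^2/K}+\sqrt N\ell/K\big)\le1/(4\sqrt N).
\]
The new error $2\rho W^T(\overline X-y)$ thus has norm at most $\rho/2$. This proves the invariant and the first guarantee.

For flatness, fix $\T$ with $\norm\T=1$ and let $\T'=\T W^T$ in the last round. For a unit vector $u\in\R^n$,
\[
\sum_{i\le N}\norm{(\T'e_i)u}^2=\sum_{j\le n}\norm{\T'^{\,T}\sym(e_ju^T)}^2\le n .
\]
Therefore $\E(\T'X)^2\preceq\ell nI$, and also $\norm{\T'X}\le\sqrt N$. The matrix Bernstein inequality \cite{Tropp} gives, except with probability $2ne^{-\ell}$,
\[
\norm{\T'(\overline X-y)}=O\big(\sqrt{n\ell^2/K}+\sqrt N\ell/K\big)\le1/(2\sqrt n).
\]
Multiplying by $2\rho\le2\eta$ completes the proof.
\end{proof}

Both guarantees hold conditionally on everything computed before the call. From now on $p$ is a sufficiently small inverse polynomial in the parameters.

\section{A fixed point iteration with approximate products}\label{sec:fix}

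Consider a Euclidean space of dimension $O(n^2)$. Let $U$ be a linear map with $\norm U\le1$ and cost $T_U$. Let $\phi$ be a $1$-Lipschitz map with $\phi(0)=0$, computable classically in time $T_\phi$, and let $b$ be a given vector. Define
\[
F(z)=z-U\phi(z)-b .
\]

\begin{theorem}\label{thm:fix}
For $0<\alpha\le1$, one can compute in time $\Ot((n^2T_U+T_\phi)/\alpha)$ a vector $z$ such that the following holds with high probability. For every $z^\star$, with $\beta=\alpha\norm{z^\star}+\norm{F(z^\star)}$,
\[
\norm{F(z)}\le6\beta\qquad\text{and}\qquad\alpha\norm z\le4\beta .
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:fix}}

A map $G$ is $\alpha$-strongly monotone if $\ip{G(z)-G(z')}{z-z'}\ge\alpha\norm{z-z'}^2$ for all $z,z'$. For a sequence $z=(z_t)$ write $(D_hz)_t=z_t-z_{t-h}$ and $\norm z_T^2=\sum_{t=1}^T\norm{z_t}^2$. The following lemma bounds the speed of our iteration in terms of its errors, with only a logarithmic loss.

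\begin{lemma}\label{l:speed}
Let $G$ be $\alpha$-strongly monotone, $H=2^J$ and $\lambda\alpha H\ge1/2$. Suppose that $z_t=z_0$ for $t\le0$ and
\begin{equation}\label{eq:iter}
\sum_{j=0}^J2^{-j}(z_t-z_{t-2^j})+\lambda G(z_t)=e_t\qquad(1\le t\le T).
\end{equation}
Put $\mathcal E^2=H\lambda^2\norm{G(z_0)}^2+\norm e_T^2$. Then $\norm{D_hz}_T\le(J+1)h\,\mathcal E$ for $h=1,2,4,\dots,H$.
\end{lemma}
\begin{proof}
Set $e_t=\lambda G(z_0)$ for $t\le0$, so that \eqref{eq:iter} holds for all $t\le T$. Fix $h$. Let $u_t=(D_hz)_t$ for $1\le t\le T$, and $u_t=0$ otherwise. Norms and inner products of sequences without a subscript are taken over all integers $t$, so that $\ip{D_gu}u=\frac12\norm{D_gu}^2$ for every $g$.

Subtract \eqref{eq:iter} at time $t-h$ from \eqref{eq:iter} at time $t$, take the inner product with $u_t$, and sum over $t$. Keeping only the term with $2^j=h$ from the sum over $j$, we get
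\[
\frac{\norm{D_hu}^2}{2h}+\lambda\alpha\norm u^2\le\sum_{t=1}^T\ip{e_t-e_{t-h}}{u_t}
=\sum_{t=1-h}^T\ip{e_t}{u_t-u_{t+h}}\le\mathcal E\norm{D_hu}.
\]
It follows that $\norm{D_hu}\le2h\mathcal E$ and $\lambda\alpha\norm u^2\le h\mathcal E^2/2$. For $h=H$ the second bound gives $\norm{D_Hz}_T\le H\mathcal E$. For $h<H$ we combine the first bound with $2D_h=D_{2h}+D_h^2$, the identity behind Marchaud's inequality, and obtain
\[
\frac{\norm{D_hz}_T}h\le\frac{\norm{D_{2h}z}_T}{2h}+\mathcal E .
\]
The lemma follows by downward induction on $h$.
\end{proof}

The map $F_\alpha(z)=F(z)+\alpha z$ is $\alpha$-strongly monotone and $3$-Lipschitz. Let $J$ be the least nonnegative integer with $\alpha2^J\ge4(J+1)$, and put
\[
H=2^J,\qquad\lambda=\frac1{8(J+1)},\qquad T=144(J+1)^4H,\qquad J'=\lfloor\log_2T\rfloor+1 .
\]

\begin{algorithm}[H]
\caption{One phase of the fixed point iteration, starting from $z_0$.}\label{alg:phase}
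\begin{enumerate}
\item Set $g_0=(1+\alpha)z_0-\Mult(U,\phi(z_0),\alpha/5)-b$, $q_0=0$, $\epsilon_0=0$, and $z_t=z_0$ for $t<0$.
\item For $t=1,\dots,T$, define $z_t$ by $\sum_{j=0}^J2^{-j}(z_t-z_{t-2^j})=-\lambda g_{t-1}$. With $\ell$ the largest power of two dividing $t$, set
\begin{align*}
q_t&=q_{t-\ell}+\Mult\big(U,\phi(z_t)-\phi(z_{t-\ell}),1/(J'\ell)\big),\\
\epsilon_t&=\epsilon_{t-\ell}+\norm{z_t-z_{t-\ell}}/(J'\ell),\\
g_t&=g_0+(1+\alpha)(z_t-z_0)-q_t .
\end{align*}
\item Return the $z_t$ with $0\le t<T$ that minimizes $\norm{g_t}+\epsilon_t$.
\end{enumerate}
\end{algorithm}

Each value of $\ell$ occurs at most $T/\ell$ times, so the inverse precisions in step 2 sum to at most $J'^2T=\Ot(1/\alpha)$. A phase therefore takes time $\Ot((n^2T_U+T_\phi)/\alpha)$. We assume below that all products meet the Euclidean error bound of Theorem \ref{thm:mult}.

\begin{lemma}\label{l:phase}
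Let $G(z)=F_\alpha(z)-F_\alpha(z_0)+g_0$. The output $z$ of a phase satisfies $\norm{G(z)}\le\norm{g_0}/4$.
\end{lemma}
\begin{proof}
By induction, $\norm{G(z_t)-g_t}\le\epsilon_t$. The increment of $\epsilon$ created at a time $s$ with block length $\ell$ occurs in $\epsilon_t$ exactly for $s\le t<s+\ell$. By Cauchy--Schwarz its square is at most $(J'^2\ell)^{-1}\sum_{s-\ell<r\le s}\norm{z_r-z_{r-1}}^2$. For fixed $\ell$ the intervals $(s-\ell,s]$ are disjoint, and so are the intervals $[s,s+\ell)$. Each of the $J'$ block lengths thus contributes a sequence of norm at most $\norm{D_1z}_T/J'$. Hence $\norm\epsilon_T\le\norm{D_1z}_T$.

Equation \eqref{eq:iter} holds with $e_t=\lambda(G(z_t)-g_{t-1})$. By Lemma \ref{l:speed},
\[
\norm e_T\le\lambda\big(3\norm{D_1z}_T+\norm\epsilon_T\big)\le4\lambda(J+1)\mathcal E=\mathcal E/2 ,
\]
and so $\mathcal E\le2\lambda\sqrt H\norm{g_0}$. This gives $\norm\epsilon_T\le\sqrt H\norm{g_0}/4$. The definition of $z_t$ and Lemma \ref{l:speed} also give
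\[
\Big(\sum_{t=0}^{T-1}\norm{g_t}^2\Big)^{1/2}\le(J+1)^2\mathcal E/\lambda\le2(J+1)^2\sqrt H\norm{g_0}.
\]
Therefore $\min_{t<T}(\norm{g_t}+\epsilon_t)\le3(J+1)^2\sqrt{H/T}\,\norm{g_0}=\norm{g_0}/4$.
\end{proof}

To prove Theorem \ref{thm:fix}, we start at $0$ and run $\lceil\log_2(2/\alpha)\rceil$ phases. Since $\norm{F_\alpha(z^\star)}\le\beta$, strong monotonicity gives
\begin{equation}\label{eq:znorm}
\alpha\norm z\le\norm{F_\alpha(z)}+2\beta\qquad\text{for every }z.
\end{equation}
Suppose that a phase starts with $r=\norm{F_\alpha(z_0)}$. The error in $g_0$ is then at most $e=(r+2\beta)/5$. By Lemma \ref{l:phase} the next value of $r$ is at most $(r+e)/4+e=(r+\beta)/2$. Initially $r=\norm{F(0)}\le2\beta/\alpha$, so at the end $r\le2\beta$. Now \eqref{eq:znorm} gives $\alpha\norm z\le4\beta$, and hence $\norm{F(z)}\le6\beta$. \qed

\section{Approximately feasible solutions}\label{sec:approx}

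\subsection{The central path as a fixed point}

Let $\mathcal L$ be a subspace of a Euclidean space of dimension $O(n^2)$, with projection $\Pi$ and reflection $U=2\Pi-I$. For given vectors $\mathbf b,\mathbf c$, the violation of the constraints $s\in\mathcal L-\mathbf b$ and $y\in\mathcal L^\perp+\mathbf c$ is measured by
\begin{equation}\label{eq:res}
\res(s,y)=\Pi^\perp(s+\mathbf b)-\Pi(y-\mathbf c)
=\tfrac12\big[(s-y+\mathbf b+\mathbf c)-U(s+y+\mathbf b-\mathbf c)\big].
\end{equation}
Its squared norm is the sum of the squared distances to the two affine spaces. For a $1$-Lipschitz map $\phi$, put $s(z)=(\phi(z)+z)/2$ and $y(z)=(\phi(z)-z)/2$.

\begin{lemma}\label{l:sub}
Suppose that $\res(s(z^\star),y(z^\star))=0$, and let $R=\norm{(s(z^\star),y(z^\star),\mathbf b,\mathbf c)}$. For $0<\xi\le1$, in time $\Ot((n^2T_U+T_\phi)/\xi)$ one finds with high probability a $z$ with $\norm{\res(s(z),y(z))}\le\xi R$ and $\norm{(s(z),y(z))}=O(R)$.
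\end{lemma}
\begin{proof}
By \eqref{eq:res},
\[
2\res(s(z),y(z))=z-U(\phi(z)-\phi(0))-\big[U(\phi(0)+\mathbf b-\mathbf c)-\mathbf b-\mathbf c\big].
\]
Both $\norm{z^\star}$ and $\norm{\phi(0)}$ are $O(R)$. Estimate the product in the bracket with precision $\alpha$. The resulting map $F$ differs from $2\res$ by a constant vector of norm $O(\alpha R)$. Theorem \ref{thm:fix} applies with $\beta=O(\alpha R)$, and we take $\alpha$ to be a small multiple of $\xi$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\nu\ge0$ and $0<\xi\le1$, and let $(x_\nu,S_\nu,Y_\nu)$ be feasible with $S_\nu Y_\nu=\nu I$. With high probability one can compute $S,Y\succeq0$ with $SY=\nu I$ and $\norm{S\oplus Y}_F=O(R)$, with either of the following guarantees.
\begin{enumerate}
\item For $R=\norm{S_\nu\oplus Y_\nu\oplus B\oplus C}_F$, we have $(S,Y)\in(L-B',L^\perp+C')$ with $\norm{B\oplus C-B'\oplus C'}_F\le\xi R$. The running time is $\Ot((n^2\mu\kappa_A+n^\omega)/\xi)$.
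\item For $R=\norm{x_\nu}+\norm{S_\nu\oplus Y_\nu}_F$, we also obtain $x$ with $\norm{\A^Tx-B-S}_F+\norm{\A Y-c}\le\xi R$. The running time is $\Ot((n^2\mu+n^\omega)/\xi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $\phi(Z)=(Z^2+4\nu I)^{1/2}$ is $1$-Lipschitz by Fact \ref{f:spec}. The matrices $s(Z)$ and $y(Z)$ are positive semidefinite with product $\nu I$, and they equal $S_\nu$ and $Y_\nu$ at $Z=S_\nu-Y_\nu$. Part 1 is Lemma \ref{l:sub} with $(\mathcal L,\mathbf b,\mathbf c)=(L,B,C)$.

For part 2, let $\mathcal L=\{(x,\A^Tx)\}$, so that $\mathcal L^\perp=\{(-\A Y,Y)\}$ and $T_U=\Ot(\mu)$. Take $\mathbf b=(0,B)$, $\mathbf c=(c,0)$ and the map $(x,Z)\mapsto(x,\phi(Z))$. The two points in Lemma \ref{l:sub} are then $(x,s(Z))$ and $(0,y(Z))$. Since $\norm\A\le1$, we have $\norm B_F,\norm c\le R$, and each constraint violation is at most $\sqrt2\norm{\res}$.
\end{proof}

Part 1 can be compared directly with \eqref{eq:kp}. Take $\nu=\epsilon/n\le1$ and let $\kappa_Y$ be the condition number of $Y_\nu\oplus Y_\nu^{-1}$, the quantity that \cite{KP} uses for its iterates. Then $\norm{S_\nu\oplus Y_\nu}_F\le\sqrt{2n\kappa_Y}$. We therefore get duality gap $\epsilon$ and error $\xi\norm{B\oplus C}_F$ in time
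\[
\Ot\Big(\frac{n^2\mu\kappa_A+n^\omega}\xi\Big(1+\frac{\sqrt{n\kappa_Y}}{\norm{B\oplus C}_F}\Big)\Big).
\]
The last factor is $O(\sqrt{\kappa_Y})$ when $\norm{B\oplus C}_F=\Omega(\sqrt n)$. It is $O(n^{1/4}\sqrt{\kappa_Y})$ under the hypothesis $\norm{B\oplus C}_F=\Omega(n^{1/4})$ of \cite{KP}.

\subsection{Recovering the primal variables}

\begin{lemma}\label{l:recover}
Given $X\in\Sn$ and $0<\eta\le1$, one can compute in time $\Ot(n^2\mu\kappa_A/\eta)$ a vector $x$ such that $\A^Tx-PX$ is $(O(\eta\norm X_F/\sqrt n),\,p)$-flat.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is below a small constant. Let
\[
M=\frac12\begin{pmatrix}I/\kappa_A&\A^T\\ \A&0\end{pmatrix}.
\]
The eigenvalues of $2M$ are among $1/\kappa_A$ and $\frac12\big(\kappa_A^{-1}\pm\sqrt{\kappa_A^{-2}+4\sigma_i(\A)^2}\big)$. Hence $\norm M\le1$ and $\norm{M^{-1}}\le4\kappa_A$, and $M$ has cost $\Ot(\mu)$.

For a vector $r$, apply Lemma \ref{l:sub} to the graph of $M$, with $\mathbf b=(0,r)$, $\mathbf c=0$, $\phi(w,z)=(w,-z)$, $z^\star=(M^{-1}r,0)$ and precision $\eta/\kappa_A$. It returns $w$ with $\norm w=O(\kappa_A\norm r)$ and $\norm{Mw-r}=O(\eta\norm r)$.

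Start with $r_0=(X/2,0)$. Obtain $w_t$ from $r_t$ in this way, and set $r_{t+1}=r_t-\Mult(M,w_t,\eta/\kappa_A)$. Then $\norm{r_{t+1}}\le\norm{r_t}/2$. Stop after $O(\log(n/\eta))$ steps, when $\norm{r_t}\le\eta\norm X_F/\sqrt n$, and write $\sum_tw_t=(W,x)$. The vector $(e_1,e_2)=2M(W,x)-(X,0)$ is $-2$ times the sum of the last $r_t$ and the errors of these products. It is therefore flat with parameter $O(\eta\norm X_F/\sqrt n)$.

We have $W/\kappa_A+\A^Tx=X+e_1$ and $\A W=e_2$. Projecting the first equation onto $L$ gives $\A^Tx-PX=Pe_1-\A^+e_2/\kappa_A$. The pseudoinverse satisfies $\norm{\A^+}\le\kappa_A$, and the lemma follows.
\end{proof}

\section{The quantum interior point method}\label{sec:main}

\begin{theorem}\label{thm:main}
Let both programs be strictly feasible, let $\nu,\sigma,\tau,\kappa$ be as in \eqref{eq:kappa}, and let $0<\xi\le1/2$. There is a quantum algorithm that with high probability outputs classical $x\in\R^m$ and $Y\in\Sn$ such that
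\[
\A^Tx-B\approx_\xi S_\nu,\qquad Y\approx_\xi Y_\nu,\qquad \widehat Y\approx_\xi Y_\nu ,
\]
where $\widehat Y$ is the orthogonal projection of $Y$ onto $L^\perp+C$. In particular $x$ and $\widehat Y$ are strictly feasible, with duality gap at most $(1+\xi)^2n\nu$. The running time is
\[
\Ot\Big((n^2\mu\kappa_A+n^\omega)\,\frac\kappa\xi\Big)\cdot2^{O(\sqrt{\log(n\kappa/\xi)})},
\]
and the number of queries to $\A$ obeys the same bound without the term $n^\omega$.
\end{theorem}

We use the following parameters, where $k_0$ is a large absolute constant:
\[
k=k_0+\big\lceil\sqrt{\log_2(n\kappa/\xi)}\,\big\rceil,\quad\gamma=2^{-8k},\quad\theta=1-\gamma,\quad
a=4\sqrt\kappa,\quad\eta=\frac{\xi\gamma^2}{a^2},\quad\beta=\frac{\xi\gamma}4 .
\]
In this section $\lesssim$ hides a fixed polynomial in $k$. For example, $\ln a\lesssim1$. Such factors can be absorbed by any fixed positive power of $\gamma$.

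Multiply $B$ and the primal variables by $\sqrt\kappa/\sigma$, and multiply $c$, $C$ and the dual variable by $\theta\sqrt\kappa/\tau$. The target becomes $(S^*,\theta Y^*)$, where
\[
Y^*=(S^*)^{-1},\qquad\norm{S^*},\norm{Y^*}\le a/4,\qquad\norm B_F,\norm C_F\le a\sqrt n .
\]
From now on $\res$ is \eqref{eq:res} for $(L,B,C)$, and $U=2P-I$. Thus $\res(S^*,\theta Y^*)=0$.

\subsection{The truncated barrier}

Let $f(s)=-\ln s$ on $[1/a,a]$, extended to $\R$ by its second order Taylor polynomials at the endpoints. Then $a^{-2}\le f''\le a^2$. The function $\psi=-f'$ equals $2a-a^2s$, $1/s$ and $2/a-s/a^2$ on the three pieces, and it is its own inverse.

For $z\in\R$, let $s(z)$ solve $s-\psi(s)=z$, and put $y(z)=\psi(s(z))$ and $\phi(z)=s(z)+y(z)$. This agrees with the notation of Section \ref{sec:approx}. We have
\begin{equation}\label{eq:contr}
|\phi'|=\Big|\frac{1-f''}{1+f''}\Big|\le1-a^{-2}.
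\end{equation}
These functions are applied to symmetric matrices through their eigenvalues. We call a matrix \emph{in range} if its spectrum lies in $[1/a,a]$, and we write $[Y]$ for $Y$ with its eigenvalues clipped to this interval. Define
\[
\Phi(S,Y)=\Tr f(S)+\Tr f(Y)+\Tr(SY)-n .
\]
For $S,Y$ in range, this is the usual proximity measure $\Tr(SY)-n-\ln\det(SY)$.

\begin{lemma}\label{l:phi}
We have $\Phi(s(Z),y(Z))=0$ for all $Z$, and for all $S,Y\in\Sn$,
\[
\max\{\norm{S-\psi(Y)}_F^2,\ \norm{Y-\psi(S)}_F^2\}\le2a^2\,\Phi(S,Y).
\]
If $S$ is in range, then $\Phi(S,[Y])\le\Phi(S,Y)$.
\end{lemma}
\begin{proof}
The function $g(s,y)=f(s)+f(y)+sy-1$ is $a^{-2}$-strongly convex in each variable. Both partial derivatives vanish on the curve $y=\psi(s)$, and $g(1,1)=0$, so $g$ vanishes on this curve. This proves the first two statements for $n=1$. For $s\in[1/a,a]$, clipping moves $y$ towards the minimizer $1/s$ of $g(s,\cdot)$, which proves the third. For general $n$, use $\Phi(S,Y)=\sum_{i,j}\pi_{ij}g(s_i,y_j)$ and Fact \ref{f:spec}.
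\end{proof}

\subsection{A polynomial substitute for the inverse}

Suppose that $Y_1$ and $Y_3$ approximate $S^{-1}$ and that $S_2$ approximates $S$. Our substitute for $S^{-1}$ is the following variant of the Newton--Schulz update, which is affine in $S$:
\[
\Psi(S;Y_1,S_2,Y_3)=Y_1+\sym\big(Y_3(I-S_2Y_1)\big)-Y_3(S-S_2)Y_3 .
\]
Expanding both sides shows that
\begin{equation}\label{eq:psi}
\Psi(I;Y_1,S_2,Y_3)-I=\sym\big[(I-Y_3S_2)(Y_1-I)\big]+\sym\big[Y_3(S_2-I)(Y_3-I)\big].
\end{equation}
A \emph{scaling} by an invertible matrix $K$ sends dual matrices $Y$ to $KYK^T$ and primal matrices $S$ to $K^{-T}SK^{-1}$. Under a scaling, the value of $\Psi$ transforms as a dual matrix.

The approximations available to us may be poor in some directions, so we clip them. Let $\chi$ clip eigenvalues to $[e^{-\gamma},e^\gamma]$. Fix a positive definite triple $(Y_1,S_2,Y_3)$. For a dual matrix $V\succ0$ define
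\begin{gather*}
X_1=\chi(V^{-1/2}Y_1V^{-1/2}),\qquad X_2=\chi(V^{1/2}S_2V^{1/2}),\qquad X_3=\chi(V^{-1/2}Y_3V^{-1/2}),\\
Q=\Psi(I;X_1,X_2,X_3)-I,\qquad\Lambda(V)=V^{1/2}(I+Q)V^{1/2},\qquad G(V)=V-\theta\Lambda(V).
\end{gather*}
We have $(KVK^T)^{1/2}=KV^{1/2}O$ for an orthogonal $O$. A scaling therefore conjugates the $X_i$ by $O$, and $\Lambda(V)$ and $G(V)$ transform as dual matrices. If no eigenvalue is clipped, then $\Lambda(V)=\Psi(V^{-1};Y_1,S_2,Y_3)$.

By \eqref{eq:psi}, $\norm Q=O(\gamma^2)$, and $Q$ is an $O(\gamma)$-Lipschitz function of $(X_1,X_2,X_3)$ in the Frobenius norm. In particular $\Lambda(V)\succ0$, and
\begin{equation}\label{eq:G}
G(V)=V^{1/2}\,\Gamma\,V^{1/2},\qquad\text{where}\quad0\preceq\Gamma=\gamma I-\theta Q\preceq2\gamma I .
\end{equation}
The factor $\theta$ was introduced to make $G(V)$ positive semidefinite. This is what keeps powers of $\kappa$ out of the next lemma.

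\begin{lemma}\label{l:stab}
Let $\Lambda,G$ and $\wt\Lambda,\wt G$ come from two positive definite triples whose corresponding entries are within $\delta$-distance $D$. Let $V,\wt V$ be in range, and suppose that no eigenvalue is clipped in $\wt\Lambda(\wt V)$. Put $u=\Phi(\wt V^{-1},V)^{1/2}$. Then
\[
\delta(V,\wt V)\lesssim u,\qquad\delta\big(\Lambda(V),\wt\Lambda(\wt V)\big)\lesssim u+\gamma D .
\]
If $Y'=\wt V+G(V)-\wt G(\wt V)$ is in range, then also $\Phi(\wt V^{-1},Y')^{1/2}\lesssim\sqrt\gamma\,(u+D)$.
\end{lemma}
\begin{proof}
The values of $\Phi$ in the statement are given by the log-determinant formula. This formula and $\delta$ are invariant under scalings, so we may compute after scaling $\wt V$ to $I$. The second triple is then $(\wt X_1,\wt X_2,\wt X_3)$, with spectra in $[e^{-\gamma},e^\gamma]$. The eigenvalues $\lambda$ of $V$ are at least $a^{-2}$, and $u^2=\sum(\lambda-1-\ln\lambda)$. For such $\lambda$,
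\[
(\sqrt\lambda-1)^2\le\lambda-1-\ln\lambda,\qquad\ln^2\lambda\le O(\ln a)\,(\lambda-1-\ln\lambda).
\]
Hence $H=V^{1/2}-I$ satisfies $\norm H_F\le u$, and $\delta(V,I)=\norm{\ln V}_F\lesssim u$.

By the triangle inequality and Lemma \ref{l:riem}, the argument of $\chi$ in the definition of $X_i$ is within $\delta$-distance $D+2\norm{\ln V}_F$ of $\wt X_i$. Since $\chi(\lambda)$ is a $2$-Lipschitz function of $\ln\lambda$, Facts \ref{f:spec} and \ref{f:riem} give $\norm{X_i-\wt X_i}_F\lesssim u+D$. Therefore $\norm{Q-\wt Q}_F\lesssim\gamma(u+D)$. Using Lemma \ref{l:riem} again,
\[
\delta(\Lambda(V),I+\wt Q)\le2\norm{\ln V}_F+2\norm{Q-\wt Q}_F\lesssim u+\gamma D .
\]

For the last statement let $X=Y'-I=V^{1/2}\Gamma V^{1/2}-\wt\Gamma$. By \eqref{eq:G}, $X\succeq-2\gamma I$. Split $X=X'+X''$, where
\[
X'=\Gamma-\wt\Gamma+H\Gamma+\Gamma H,\qquad X''=H\Gamma H\succeq0 .
\]
Then $\norm{X'}_F\lesssim\gamma(u+D)$ and $\Tr X''\le2\gamma u^2$.

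Whenever $x=x'+x''\ge-1/2$, we have $x-\ln(1+x)\le x'^2+2|x''|$. Indeed, the minimum of the right side over all splittings is $x^2$ for $|x|\le1$ and $2x-1$ for $x\ge1$. Apply this to the diagonal entries in an eigenbasis of $X$. It gives
\[
\Tr X-\ln\det(I+X)\le\norm{X'}_F^2+2\Tr X''\lesssim\gamma(u+D)^2,
\]
and the left side is $\Phi(\wt V^{-1},Y')$.
\end{proof}

\subsection{The algorithm for SDPs}

The algorithm looks for an $S$ such that $(S,\theta\Lambda(S^{-1}))$ satisfies the linear constraints. In each round it freezes the correction $G$ and solves the resulting fixed point equation. The matrix $q_t$ is a running estimate of $Uw_t$.

\begin{algorithm}[H]
\caption{The recursive procedure $\Center(h)$.}\label{alg:center}
\begin{enumerate}
\item If $h=0$, return $(I,I)$. Otherwise run $\Center(h-1)$ three times independently, with outputs $(S_i,Y_i)$ for $i=1,2,3$. Define $\Lambda$ and $G$ from $(Y_1,S_2,Y_3)$.
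\item Set $Z_0=(a-1/a)I$ and $w_{-1}=q_{-1}=0$. Write $V_t=[y(Z_t)]$ and $G_t=G(V_t)$. For $t=0,\dots,k-1$:
\begin{enumerate}
\item Set $w_t=\phi(Z_t)-G_t+B-C$ and
\[
q_t=q_{t-1}+\Mult\big(U,\ w_t-w_{t-1},\ \eta\min\{1,a\sqrt n/\norm{w_t-w_{t-1}}_F\}\big).
\]
\item Let $F_t(Z)=Z+G_t+B+C-q_t-U(\phi(Z)-\phi(Z_t))$. Apply Theorem \ref{thm:fix} to $F_t$ in the variable $Z-Z_t$, with $\alpha=\eta/6$. Call the resulting point $Z_{t+1}$.
\end{enumerate}
\item Return $(V_k^{-1},\Lambda(V_k))$.
\end{enumerate}
\end{algorithm}

The full algorithm computes $(\overline S,\overline Y)=\Center(k)$. It then obtains $x$ from Lemma \ref{l:recover}, applied to $\overline S+B$ with precision $\eta$, and outputs $x$ and $Y=\theta\overline Y$ in the original scale.

For a call with $h\ge1$, define its \emph{noise} to be $E=\frac12(q_{k-1}-Uw_{k-1})$. This is half the sum of the errors made in step 2(a). By Theorem \ref{thm:mult} and our choice of precision,
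\begin{equation}\label{eq:noise}
E\text{ is }(k\eta a,\,kp)\text{-flat, conditionally on the three recursive calls.}
\end{equation}

For the analysis we attach to every call an \emph{ideal pair} $(\wt S,\wt Y)$, which is never computed. For $h=0$ it is $(S^*,Y^*)$. For $h\ge1$ it is the solution of the linear system
\begin{equation}\label{eq:ideal}
\res(\wt S,\theta\wt Y)=E,\qquad\wt Y=\Psi(\wt S;\wt Y_1,\wt S_2,\wt Y_3),
\end{equation}
where $(\wt S_i,\wt Y_i)$ are the ideal pairs of the recursive calls. If the system is singular, we take $(S^*,Y^*)$. We show first that ideal pairs are spectrally close to the target, and then that the actual outputs converge to them.

\begin{lemma}\label{l:ideal}
For a call with parameter $h$, put
\[
\Delta^S=(S^*)^{-1/2}\wt S(S^*)^{-1/2}-I,\qquad\Delta^Y=(S^*)^{1/2}\wt Y(S^*)^{1/2}-I .
\]
Then $\Delta=(\Delta^S,\Delta^Y)$ is $(\beta,4^hkp)$-flat. Moreover, \eqref{eq:ideal} is nonsingular whenever the third recursive call has $\norm{\Delta_3^Y}\le\beta$.
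\end{lemma}
\begin{proof}
We prove $(\beta,p_h)$-flatness by induction, with $p_0=0$ and $p_h=4p_{h-1}+kp$. For $h=0$ we have $\Delta=0$. For $h\ge1$, scale $S^*$ to $I$ and let $L'=(S^*)^{-1/2}L(S^*)^{-1/2}$. Put $W=I+\Delta_3^Y$. By \eqref{eq:psi}, the system \eqref{eq:ideal} becomes
\[
\Delta^S-E_S\in L',\qquad\Delta^Y-E_Y\in L'^\perp,\qquad\Delta^Y+W\Delta^SW=\Xi ,
\]
where
\begin{gather*}
E_S=(S^*)^{-1/2}(P^\perp E)(S^*)^{-1/2},\qquad E_Y=-\theta^{-1}(S^*)^{1/2}(PE)(S^*)^{1/2},\\
\Xi=\sym\big[(I-W(I+\Delta_2^S))\,\Delta_1^Y\big]+\sym\big[W\Delta_2^S\,\Delta_3^Y\big].
\end{gather*}
Let $P'$ project onto $L'$ and put $X=\Delta^S-E_S\in L'$. The system is equivalent to
\[
P'(WXW)=P'(\Xi-E_Y-WE_SW).
\]
If $\norm{\Delta_3^Y}\le\beta$, the map $X\mapsto P'(WXW)$ on $L'$ has eigenvalues at least $1/4$. The system is then nonsingular, and $\Delta$ is the image of $(E_S,E_Y,\Xi)$ under a linear map of norm $O(1)$ that depends only on $W$.

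Fix $\T$ with $\norm\T=1$. Except with probability $2p_{h-1}$, we have $\norm{\Delta_2^S},\norm{\Delta_3^Y}\le\beta$. In that case
\[
\T\Delta=\T_0E+\T_1\Delta_1^Y+\T_2\Delta_2^S,\qquad\norm{\T_0}=O(a),\quad\norm{\T_1},\norm{\T_2}=O(\beta).
\]
The maps $\T_0$ and $\T_2$ depend only on the third recursive call, and $\T_1$ depends only on the second and third. The three calls are independent. Hence in each term we can condition on the map, and then apply \eqref{eq:noise} or the induction hypothesis to the vector. Except with additional probability $kp+2p_{h-1}$,
\[
\norm{\T\Delta}=O(k\eta a^2+\beta^2)=O(k\xi\gamma^2)\le\beta .\qedhere
\]
\end{proof}

Call a run \emph{good} if all products meet their Euclidean error bounds and all calls have $\norm{\Delta^S},\norm{\Delta^Y}\le\beta$. There are $O(3^k)$ calls. By Theorem \ref{thm:mult} and Lemma \ref{l:ideal}, a run is good with high probability.

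\begin{lemma}\label{l:track}
In a good run, every call with parameter $h\le k$ returns a pair $(S,Y)$ with
\[
\delta(S,\wt S),\ \delta(Y,\wt Y)\le D_h:=\gamma^{h/4}\sqrt n\,\ln a .
\]
Moreover, $\norm{w_t-w_{t-1}}_F\lesssim a\sqrt n$ in each of its rounds.
\end{lemma}
\begin{proof}
For $h=0$ we have $\delta(I,S^*)=\delta(I,Y^*)\le\sqrt n\ln a$. Let $h\ge1$, and assume the claim for the recursive calls, with $D=D_{h-1}$.

Put $\wt V=\wt S^{-1}$. Every ideal pair satisfies $\wt S\approx_\beta S^*$ and $\wt Y\approx_\beta Y^*$. Hence $\wt V$ is in range, and no eigenvalue is clipped in $\wt\Lambda(\wt V)$ for the triple $(\wt Y_1,\wt S_2,\wt Y_3)$. By \eqref{eq:ideal}, $\wt\Lambda(\wt V)=\wt Y$. Define
\[
Y'_t=\wt V+G_t-\wt G(\wt V)=\theta\wt Y+G_t,\qquad u_t=\Phi(\wt S,y(Z_t))^{1/2},\qquad v_t=\Phi(\wt S,Y'_t)^{1/2},
\]
and $\overline u_t=\max_{t\le r\le k}u_r$. The spectrum of $\theta\wt Y$ lies in $[2/a,a/2]$, and $0\preceq G_t\preceq2\gamma aI$, so $Y'_t$ is in range. Since $\Phi(\wt S,V_t)\le u_t^2$, Lemma \ref{l:stab} gives
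\begin{equation}\label{eq:v}
v_t\lesssim\sqrt\gamma\,(u_t+D).
\end{equation}
Lemma \ref{l:phi} gives
\begin{equation}\label{eq:eucl}
\norm{s(Z_t)-\wt S}_F,\ \norm{y(Z_t)-\wt V}_F\le\sqrt2\,au_t,\qquad
\norm{G_t-\wt G(\wt V)}_F=\norm{Y'_t-\wt V}_F\le\sqrt2\,av_t .
\end{equation}
Consequently, for $t<r\le k$,
\begin{equation}\label{eq:steps}
\norm{Z_r-Z_{r-1}}_F+\norm{\phi(Z_r)-\phi(Z_{r-1})}_F+\norm{G_r-G_{r-1}}_F\lesssim a(\overline u_t+D).
\end{equation}

We next bound the residual after round $t$. By \eqref{eq:contr}, $F_t$ has a unique zero $Z^\dagger$, and $\norm{Z-Z^\dagger}_F\le a^2\norm{F_t(Z)}_F$ for all $Z$. Theorem \ref{thm:fix} gives $\norm{F_t(Z_{t+1})}_F\le\eta\norm{Z^\dagger-Z_t}_F$. As $\eta a^2\le1/2$, these imply
\[
\norm{F_t(Z_{t+1})}_F\le2\eta\norm{Z_{t+1}-Z_t}_F .
\]
Write $S^+=s(Z_{t+1})$ and $Y^+=y(Z_{t+1})$. By \eqref{eq:res},
\[
2\res(S^+,Y^+-G_t)=F_t(Z_{t+1})+q_t-Uw_t .
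\]
The matrix $q_t-Uw_t$ differs from $2E$ by the errors of step 2(a) in the later rounds. Therefore $\varrho=\res(S^+,Y^+-G_t)-E$ satisfies, by \eqref{eq:steps},
\begin{equation}\label{eq:rho}
\norm\varrho_F\le\eta\norm{Z_{t+1}-Z_t}_F+\eta\sum_{t<r<k}\norm{w_r-w_{r-1}}_F\lesssim\eta a(\overline u_t+D).
\end{equation}

We now compare $(S^+,Y^+)$ with $(\wt S,Y'_t)$. Since $\res(\wt S,Y'_t-G_t)=E$, we have $\varrho=P^\perp(S^+-\wt S)-P(Y^+-Y'_t)$. Splitting the inner product along $L$ and $L^\perp$ and using \eqref{eq:eucl},
\[
|\ip{S^+-\wt S}{Y^+-Y'_t}|\le\norm\varrho_F\big(\norm{S^+-\wt S}_F+\norm{Y^+-Y'_t}_F\big)\le3a\norm\varrho_F(u_{t+1}+v_t).
\]
The definition of $\Phi$ gives the identity
\[
\Phi(\wt S,Y^+)+\Phi(S^+,Y'_t)=\Phi(\wt S,Y'_t)+\Phi(S^+,Y^+)-\ip{S^+-\wt S}{Y^+-Y'_t}.
\]
Here $\Phi(S^+,Y^+)=0$ and $\Phi(S^+,Y'_t)\ge0$. Thus $u_{t+1}^2-v_t^2\le3a\norm\varrho_F(u_{t+1}+v_t)$, and so $u_{t+1}\le v_t+3a\norm\varrho_F$. By \eqref{eq:v}, \eqref{eq:rho} and $\eta a^2\le\gamma^2$, we get $u_{t+1}\lesssim\sqrt\gamma(\overline u_t+D)$. Since $\overline u_t$ is nonincreasing,
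\[
\overline u_{t+1}\le\gamma^{1/3}(\overline u_t+D)\qquad(0\le t<k).
\]

Initially $u_0^2=\Phi(\wt S,I/a)\le2n\ln a$, because the spectrum of $\wt S/a$ lies in $[a^{-2},1]$. The recurrence at $t=0$ gives $\overline u_0\le\max\{u_0,D\}\lesssim\sqrt n$. Together with \eqref{eq:steps} and $\norm{w_0}_F=O(a\sqrt n)$, this proves the bound on $w_t-w_{t-1}$.

The recurrence also gives $u_k\le\gamma^{k/3}\overline u_0+2\gamma^{1/3}D$. By Lemma \ref{l:stab} and $h\le k$,
\[
\delta(V_k^{-1},\wt S)+\delta(\Lambda(V_k),\wt Y)\lesssim\gamma^{k/3}\sqrt n+\gamma^{1/3}D_{h-1}\le2\gamma^{1/12}D_h .
\]
For large $k_0$ the left side is therefore at most $D_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a good run, and let $(\wt S,\wt Y)$ and $E$ belong to the top call. Since $2^{k^2}\ge n\kappa/\xi$, we have $a^2D_k\le16\,\xi\,2^{-k^2}\ln a\le\beta$. As $\norm{\wt S},\norm{\wt Y}\le a/2$, Lemmas \ref{l:track} and \ref{l:riem} give
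\[
\norm{\overline S-\wt S}_F,\ \norm{\overline Y-\wt Y}_F\le aD_k\le\beta/a .
\]
From $\res(\wt S,\theta\wt Y)=E$ we obtain
\begin{align*}
\A^Tx-B&=\wt S-P^\perp E+P(\overline S-\wt S)+\big(\A^Tx-P(\overline S+B)\big),\\
\widehat Y&=\theta\wt Y+PE+\theta P^\perp(\overline Y-\wt Y).
\end{align*}
By \eqref{eq:noise} and Lemma \ref{l:recover}, with high probability the matrices $PE$, $P^\perp E$ and $\A^Tx-P(\overline S+B)$ have spectral norm $O(k\eta a)\le\beta/a$. Now $S^*,Y^*\succeq(4/a)I$, and the ideal pair is within a factor $1\pm\beta$ of $(S^*,Y^*)$. The three approximations in the theorem therefore hold with error $O(\beta)\le\xi$. The duality gap is $\Tr((\A^Tx-B)\widehat Y)$, which is at most $(1+\xi)^2n\nu$ in the original scale.

There are $O(k3^k)$ rounds in total. By Lemma \ref{l:track}, the inverse precision in step 2(a) is $\lesssim1/\eta$ in a good run. Each round, and the recovery of $x$, thus takes time $\Ot((n^2\mu\kappa_A+n^\omega)/\eta)$, where the term $n^\omega$ involves no queries. We abort any run that exceeds this budget. Since $1/\eta=2^{O(k)}\kappa/\xi$, the running time follows.
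\end{proof}

We add two remarks. First, the algorithm needs no interior starting point, as neither $-B$ nor $C$ has to be positive semidefinite. Second, the primal solution $x$ is explicit, while the exactly feasible dual solution $\widehat Y$ is specified as a projection of the explicit matrix $Y$. The matrix $Y$ itself satisfies the dual equations only approximately.

\subsection{Linear programs}

\begin{theorem}\label{thm:lp}
For an LP with $n$ inequalities, the guarantee of Theorem \ref{thm:main} is achieved in time $\Ot(n\mu\kappa_A\kappa/\xi)\cdot2^{O(\sqrt{\log(n\kappa/\xi)})}$. The two guarantees of Theorem \ref{thm:approx} are achieved in time $\Ot(n\mu\kappa_A/\xi)$ and $\Ot(n\mu/\xi)$.
\end{theorem}
\begin{proof}
Replace $\Sn$ by the diagonal matrices everywhere, including in the definition of flatness. Matrix functions now cost $O(n)$. In Theorem \ref{thm:mult} take $n\le N=O(n)$. For a map of norm one into the diagonal matrices, $\sum_i(\T'e_i)^2\preceq I$. The last estimate in that proof becomes $O(\sqrt{\ell^2/K}+\sqrt N\ell/K)\le1/(2\sqrt n)$. A product therefore has the same guarantees and takes time $\Ot(nT_M/\eta)$. The other proofs are unchanged.
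\end{proof}

Since $\mu\le\sqrt n$, well-conditioned dense LPs are solved with exact primal feasibility in time $n^{1.5+o(1)}$. The bound of \cite{KP} has dimension dependence $n^2$, as does the high-precision method of \cite{MWSYT}. For LPs with far more constraints than variables, \cite{ApG} gives a speedup of a different kind, with no dependence on condition numbers.

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. Let $n=6r$, where $r$ is a large power of two, and let $1\le\mu\le c_0n$ and $0<\varepsilon\le c_0$. Each task below needs $\Omega(\min\{n^2\mu/\varepsilon,\,n^4\})$ quantum queries to succeed with probability $2/3$, on SDPs with $m=\Theta(n^2)$, $\kappa_A=O(1)$ and block encoding factor $O(\mu)$.
\begin{enumerate}
\item The task of Theorem \ref{thm:main}, for any $\kappa\ge1$ and $\xi\le1/2$ with $\xi/\kappa=\varepsilon$.
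\item Finding any feasible $x$ within $2n\nu$ of optimal, when $\kappa=1/\varepsilon$.
\item Either task of Theorem \ref{thm:approx}, with $\nu=0$ and $\xi=\varepsilon$.
\end{enumerate}
The queries may be to the block encoding, the entries of $\A$, or its QRAM data structure.
\end{theorem}

\begin{proof}
We embed $d=r^2$ approximate counting problems \cite{NW} in an SDP and use the adversary method \cite{Amb}. A similar argument is used for eigenvectors in \cite{CGW}.

\medskip\noindent\emph{The instances.}
Identify $\R^{r\times r}$ with $\R^d$. Let $u_0$ be an orthogonal $r\times r$ matrix with entries $\pm1/\sqrt r$. For $X\in\{\pm1\}^{d\times d}$, let $M=(\mu/d)\,X\,\mathrm{diag}(\sqrt r\,u_0)$ and $v_0=Mu_0$. Call $X$ \emph{valid} if the matrices $M$ and $v_0$ have spectral norm at most $1$. For a parameter $\iota\in\{0,1\}$ and variables $x=(t,u,v)\in\R\times\R^d\times\R^d$, let
\[
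S(x)=\begin{pmatrix}tI&u-u_0\\(u-u_0)^T&tI\end{pmatrix}\oplus
\begin{pmatrix}tI&v-Mu\\(v-Mu)^T&tI\end{pmatrix}\oplus
\begin{pmatrix}I&\iota v\\\iota v^T&I\end{pmatrix}.
\]
Take $C=I_{4r}\oplus0$, so that the objective is $4rt$. For valid $X$ the optimum is $0$, attained at $x_0=(0,u_0,v_0)$. The pair $x=(2,0,0)$, $Y=I$ is strictly feasible.

Use $\sqrt{4r}\,t$ as the first coordinate and rescale all variables by a constant. Then $\norm\A\le1$ and $\kappa_A=O(1)$. The matrix $X/d$ has a block encoding that uses one query to $X$, and the remaining parts of $\A^T$ are multiples of fixed isometries. This gives a block encoding factor $O(\mu)$. The absolute values of the entries of $\A$ do not depend on $X$, and the data structure stores only functions of these values and individual signs. Every permitted query can therefore be simulated with $O(1)$ queries to $X$.

\medskip\noindent\emph{Each task approximates $v_0$.}
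We claim that for valid $X$, each task yields $v_0$ to Frobenius error $K\varepsilon\sqrt r$, for an absolute constant $K$. Note that $\norm{v-v_0}_F\le\norm{v-Mu}_F+\norm{u-u_0}_F$.

For tasks 1 and 2 take $\iota=0$ and $\nu=1/\kappa$. Then $S_\nu=\nu I_{4r}\oplus I_{2r}$ and $Y_\nu=I_{4r}\oplus\nu I_{2r}$, and \eqref{eq:kappa} holds with $\sigma=\tau=1$. The spectral norms of $u-u_0$ and $v-Mu$ are at most $\xi\nu$ in task 1, and at most $t\le3\nu$ in task 2. The claim follows in both cases.

For task 3 take $\iota=1$. The pair $(S(x_0),C)$ is optimal, and $R=O(\sqrt r)$. The output $(S,Y)$ has Frobenius norm $O(\sqrt r)$ and lies within $O(\varepsilon\sqrt r)$ of some $(S(x),Y')$ with $Y'\in L^\perp+C$. Since $\ip{S(x)-S(x_0)}{Y'-C}=0$,
\[
4rt=\ip{S(x)}{Y'}-\ip{S(x_0)}{Y'}\le\ip SY-\ip{S(x_0)}Y+O(\varepsilon r)\le O(\varepsilon r).
\]
The first two blocks of $S(x)$ have eigenvalues $t\pm s_i$, where the $s_i$ are the singular values of $u-u_0$ and $v-Mu$. As $S\succeq0$, we have $\sum_i\max\{s_i-t,0\}^2=O(\varepsilon^2r)$. Hence $\sum_is_i^2=O(\varepsilon^2r)$, and the third block of $S$ gives the required approximation.

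\medskip\noindent\emph{The input distribution.}
Let $\Delta=\lceil5K\varepsilon d/\mu\rceil$. Choose $\zeta\in\{\pm1\}^d$ uniformly. Choose the rows of $X$ independently, with row $i$ uniform among the sign vectors with sum $2\Delta\zeta_i$. Then $v_0=2\mu\Delta\,\zeta/(d\sqrt r)$. An approximation as above has the correct sign in at least $99\%$ of the coordinates.

Given $\zeta$, the matrix $\E X$ has norm $2\Delta$. The entries of each row are negatively associated \cite{JP}. Splitting coefficients by sign, it follows that $y^T(X-\E X)z$ is $O(1)$-subgaussian for unit vectors $y,z$. A net argument gives $\norm X\le2\Delta+O(\sqrt d)$ with probability $0.999$. With the same probability $\zeta$, viewed as an $r\times r$ matrix, has norm $O(\sqrt r)$. Since $\mu\Delta/d\le5K\varepsilon+\mu/d$, for small $c_0$ we have $\Delta\le d/4$, and $X$ is valid with probability at least $0.99$. An algorithm for any of the tasks therefore guesses $\zeta_i$, for a uniform $i$, with probability at least $0.99^2\cdot\frac23>0.6$.

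\medskip\noindent\emph{The adversary bound.}
Form $X'$ from $X$ by choosing a uniform row $i$ and flipping $2\Delta$ uniformly chosen entries of that row among those equal to $\zeta_i$. This reverses $\zeta_i$, and $(X,X',i)$ has the same law as $(X',X,i)$. Given $X$, each entry is flipped with probability at most $4\Delta/d^2$.

Let $\psi_X$ be the state of the algorithm on input $X$, with measurements deferred. Let $\Pi$ project onto the query positions where $X$ and $X'$ differ. One query changes $\ip{\psi_X}{\psi_{X'}}$ by at most $\norm{\Pi\psi_X}^2+\norm{\Pi\psi_{X'}}^2$, and this has expectation at most $8\Delta/d^2$. The inner product is initially $1$. At the end the expected trace distance of the two states is at least $0.2$, so $\E|\ip{\psi_X}{\psi_{X'}}|\le0.98$. The number of queries is thus $\Omega(d^2/\Delta)=\Omega(\min\{d\mu/\varepsilon,d^2\})$.
\end{proof}

For $m=\Theta(n^2)$ and $\kappa_A=O(1)$, the query bound of Theorem \ref{thm:main} is therefore optimal up to its subpolynomial factor until it reaches the size of the input. The same holds for its running time when $\mu\ge n^{\omega-2}$. We do not know whether the dependence on $\kappa_A$ is optimal, or whether the subpolynomial factor can be made polylogarithmic.

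Finally, the proof for tasks 1 and 2 remains valid if the third block is deleted. In that case $S_\nu$ and $Y_\nu$ are multiples of the identity. The size of the data in \eqref{eq:kappa} therefore cannot be dropped from the definition of $\kappa$.

\end{document}
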